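# Regression Estimation from an Ergodic Design with Arbitrary Stationary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression estimation from a stationary ergodic sequence $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$. The law of the covariate process is fixed and may be known, while the responses are subject to no further assumption beyond boundedness. We give a necessary and sufficient condition on the covariate process for the existence of a procedure that is $L_2$ consistent, in probability, for all such responses. Whenever any procedure has this property, so does a slowly refined histogram. The condition holds if the covariates are strongly mixing or have bivariate densities. It fails for every deterministic dynamical system with a non-atomic invariant distribution.

For Markov covariates there is a sharp dichotomy. If the chain has asymptotically invariant sets whose probabilities stay away from 0 and 1, then no procedure is consistent for all binary responses. Otherwise the ordinary histogram is almost surely consistent for all bounded responses, under the same bandwidth conditions as for independent data and with no knowledge of the chain. No criterion of this simple kind exists in general, as the covariate laws that permit estimation form a non-Borel set.

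## 1. Introduction

When the observations $(X_i,Y_i)$ are independent and identically distributed and $Y_i$ is bounded, a histogram recovers $m(x)=E(Y_i\mid X_i=x)$ whatever their common distribution may be [6]. Ergodicity is not a sufficient substitute for independence. Building on work of Adams and Nobel [1] on densities, Nobel [12] proved that every regression procedure fails for some bounded ergodic process. Morvai, Kulkarni and Nobel [11] proved a parallel result for individual sequences whose averages over intervals converge.

The usual ways around these results restrict the responses. One may restrict the regression function: Yakowitz, Györfi, Kieffer and Morvai [17] assume a known Lipschitz constant, and the positive theorem of [11] assumes known bounds on the variation. One may impose mixing rates on the pair process, as in [5]. Or one may restrict the noise. Kulkarni and Posner [10] take the responses to be conditionally independent, and Nobel and Adams [13] take additive noise that is independent of the covariates and has known mixing rates. Hanneke [7] characterized the covariate processes from which every function can be learned when the responses are noise-free. Uniform laws of large numbers hold for all ergodic processes [2, 16], but they concern a fixed class of functions, whereas universal consistency requires growing classes.

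Often the covariates are the part of the data that one understands, or even generates. In this paper we ask which ergodic covariate processes allow estimation when the bounded responses are required only to be jointly stationary and ergodic with them. The regression function is then an arbitrary bounded measurable function. The noise may depend on the entire past and future of the covariates, and its averages may converge arbitrarily slowly.

Theorem 1 answers this question for consistency in probability, by procedures that may depend on the covariate law. Theorem 2 treats Markov covariates. For them the answer depends only on the law of $(X_0,X_1)$, and one estimate is strongly consistent in all the cases where estimation is possible. Theorem 3 shows that the general criterion cannot be replaced by a Borel condition.

Several tools are borrowed. The criterion of Theorem 1 is a uniform metastability property in the sense of Tao [15]. The criterion of Theorem 2 is the analogue for Markov chains of strong ergodicity of group actions, studied by Schmidt [14]. Products of almost invariant signs are familiar in that theory, and we use them where [11] splices Rademacher functions. We also use the covering argument of Katznelson and Weiss [8] and the random hyperplanes of Goemans and Williamson [3].

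Section 2 fixes the setting and Section 3 contains the results. Sections 4, 5 and 6 are devoted to the proofs.

## 2. The Stationary Setting

A *design* is a stationary ergodic process $\mathbf X=(X_i)_{i\in\mathbb Z}$ in $\mathbb R^d$. Its marginal distribution is denoted by $\mu$. A *response* is a bounded real process $\mathbf Y$, defined together with a copy of $\mathbf X$, such that $(X_i,Y_i)$ is stationary. The response is *ergodic* if the pair process is ergodic, and *binary* if $Y_i\in\{-1,1\}$. We write $m(x)=E(Y_0\mid X_0=x)$.

A *procedure* is a sequence of Borel functions $\phi_n(x)=\phi_n(x;X_1,Y_1,\dots,X_n,Y_n)$. The design is called *adequate* if some procedure satisfies
$$\int(\phi_n-m)^2\,d\mu\to0\quad\text{in probability}$$
for every binary ergodic response. The procedure may depend on the law of $\mathbf X$.

Fix any nested sequence $\pi_0,\pi_1,\dots$ of finite Borel partitions that generates the Borel sets. Let $E_k$ be conditional expectation given $\pi_k$ under $\mu$, and let $\|\cdot\|$ be the norm of $L_1(\mu)$. Put
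$$\hat\mu_n(A)=\frac1n\sum_{i=1}^n1_A(X_i),\qquad \hat\nu_n(A)=\frac1n\sum_{i=1}^nY_i1_A(X_i).$$
The histogram $\hat m_{k,n}$ equals $\hat\nu_n(A)/\hat\mu_n(A)$ on $A\in\pi_k$, with $0/0=0$.

It is convenient to normalize by $\mu$ instead. For a finite interval $I$ of integers and a sequence $y$, let
$$H_k^Iy=\sum_{A\in\pi_k,\ \mu(A)>0}\frac{1_A}{\mu(A)|I|}\sum_{i\in I}y_i1_A(X_i),\qquad H_{k,n}=H_k^{[1,n]}.$$
For a function $f$, the symbol $H_k^If$ refers to the noise-free sequence $y_i=f(X_i)$. If $|y_i|\le1$, $l\le k$, and $g$ is constant on the cells of $\pi_k$, then almost surely
$$\|H_k^Iy\|\le1,\qquad E_lH_k^Iy=H_l^Iy,\qquad \int g\,H_k^Iy\,d\mu=\frac1{|I|}\sum_{i\in I}y_ig(X_i).\tag{1}$$
If $|Y_i|\le 1$, then
$$\|H_{k,n}\mathbf Y-\hat m_{k,n}\|\le\sum_{A\in\pi_k}|\hat\mu_n(A)-\mu(A)|=\|H_{k,n}1-1\|.\tag{2}$$
Finally, let $W_i$ be a stationary sequence of vectors of norm at most 2. Cutting $[1,N]$ into blocks of length $n$ gives
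$$E\Big\|\frac1N\sum_{i=1}^NW_i\Big\|\le E\Big\|\frac1n\sum_{i=1}^nW_i\Big\|+\frac{2n}N.\tag{3}$$

Let $\mathcal J$ be the set of laws of $(\mathbf X,\mathbf Y)$ as $\mathbf Y$ ranges over all binary responses, with the topology of weak convergence.

**Proposition 1.** *The set $\mathcal J$ is compact and metrizable. If $\psi$ is a bounded Borel function of finitely many pairs, then $P\mapsto E_P\psi$ is continuous on $\mathcal J$. If uniformly bounded functions $\psi_n$ of this kind satisfy $E_P\psi_n\to0$ for all ergodic $P\in\mathcal J$, then they do so for all $P\in\mathcal J$.*

**Proof:** The set $\mathcal J$ is closed and tight. For each of the finitely many values $y$ of its response arguments, approximate $\psi(\cdot,y)$ by a bounded continuous function in $L_1$ of the design law. This approximates $E_P\psi$ uniformly on $\mathcal J$ by continuous functions. Since $\mathbf X$ is ergodic, almost every ergodic component of a stationary pair has the same design law. The last claim therefore follows by bounded convergence. $\Box$

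## 3. Statement of Principal Results

For $l<k$ and a Borel function $f$ with $|f|\le1$, define
$$D(f;l,k,n)=E\|H_{k,n}f-H_{l,n}f\|.$$
This measures the detail that a noise-free sample of size $n$ reveals on passing from $\pi_l$ to $\pi_k$. A *schedule* is an increasing sequence $n_1<n_2<\cdots$ of positive integers. Consider the following condition on a schedule:
$$\lim_{r\to\infty}\ \sup_{|f|\le1}\ \min_{1\le j\le r}D(f;k_{j-1},k_j,n_{k_j})=0\quad\text{for every sequence }k_0<k_1<\cdots.\tag{C}$$
It involves only the design. If sample averages were replaced by expectations, orthogonality of the differences $E_{k_j}f-E_{k_{j-1}}f$ would bound the minimum by $r^{-1/2}$. Condition (C) asks that a qualitative form of this bound survive sampling.

**Theorem 1.** *For every design the following are equivalent.*

*(a) The design is adequate.*

*(b) There is a schedule such that*
$$E\int(\hat m_{\kappa_n,n}-m)^2\,d\mu\to0$$
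*for every bounded ergodic response, whenever $\kappa_n\to\infty$ and $n_{\kappa_n}\le n$ for all large $n$.*

*(c) Some schedule satisfies (C).*

The criterion yields a simple sufficient condition and a simple necessary one.

**Corollary 1.** *A design is adequate if*
$$\sup_{B\ \mathrm{Borel}}E|\hat\mu_n(B)-\mu(B)|\to0.\tag{U}$$
*This holds if the design is strongly mixing, at any rate. It also holds if the law of $(X_0,X_t)$ is absolutely continuous with respect to $\mu\times\mu$ for each $t\ge1$.*

Say that the design has a *bottleneck* if there are Borel sets $B_i$ with
$$P(X_0\in B_i,\ X_1\notin B_i)\to0\qquad\text{and}\qquad\inf_i\mu(B_i)(1-\mu(B_i))>0.$$

**Corollary 2.** *A design with a bottleneck is not adequate.*

**Remark 1.** Suppose that $X_{i+1}=S(X_i)$ for a Borel map $S$, and that $\mu$ is non-atomic. Rokhlin's lemma provides nearly shift-invariant events of probability close to $1/2$. Each can be approximated by an event determined by $X_{-q},\dots,X_q$, and hence by $X_{-q}$ alone. So there is a bottleneck. Thus one fixed and fully known design, such as the doubling map or an irrational rotation, defeats every procedure. If i.i.d. noise with a density, independent of $\mathbf X$, is added to the covariates, the new design is adequate by Corollary 1.

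For Markov designs Corollary 2 has a strong converse. Only $\mathbf X$ is assumed to be Markov, not the pair.

**Theorem 2.** *If the design is a Markov chain, the following are equivalent.*

*(i) The design is adequate.*

*(ii) The design has no bottleneck.*

*(iii) Let $\mathcal F_n$ be any finite families of Borel functions bounded by 1, with $\log|\mathcal F_n|=o(n)$. For every bounded ergodic response,*
$$\max_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=1}^nY_if(X_i)-\int mf\,d\mu\Big|\to0\quad\text{with probability one.}$$

*(iv) Let $\tilde m_n$ be the histogram based on a grid of cubes of side $h_n$, where $h_n\to0$ and $nh_n^d\to\infty$. For every bounded ergodic response,*
$$\int(\tilde m_n-m)^2\,d\mu\to0\quad\text{with probability one.}$$

**Remark 2.** By ergodic decomposition, (iv) extends to non-ergodic responses if $m$ is replaced by the regression function of the ergodic component. That is the target in Corollary 2 of [11]. For Markov designs without a bottleneck, no bound on its variation is needed.

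**Remark 3.** Condition (ii) holds if the chain has an $L_2$ spectral gap. It also holds for positive Harris chains. Indeed, for these $n^{-1}\sum_{t=1}^nP(X_0\in B,X_t\notin B)$ tends to $\mu(B)(1-\mu(B))$ uniformly in $B$, and it is at most $nP(X_0\in B,X_1\notin B)$.

As another example, take an ergodic random walk on the circle with uniform marginal and step $\xi$. It is adequate if and only if $\inf_{k\ne0}E(1-\cos2\pi k\xi)>0$. A positive infimum is a spectral gap. If the infimum is zero, a bottleneck is found among the sets $\{x:kx\bmod1<1/2\}$.

Outside the Markov case neither corollary has a converse, and much more is true.

**Theorem 3.** *The laws of adequate designs on $[0,1]$ form a non-Borel set in the topology of weak convergence. More precisely, there is a Borel-parametrized family of designs for which the set of adequate parameters is not Borel. Each member has uniform marginal, has no bottleneck, and violates (U).*

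In particular, adequacy cannot be characterized by the convergence or summability of any sequence of dependence coefficients that are Borel functions of the law.

## 4. Proof of Theorem 1

**Lemma 1.** *Let $|Y|\le1$, and let $G_1,G_2,\dots$ be uniformly bounded random variables with $E(YG_j)\ge\delta>0$. Then there is an infinite set $J$ such that $E(G_jG_l)\ge\delta^2/2$ for all distinct $j,l\in J$.*

**Proof:** Otherwise Ramsey's theorem gives an infinite set on which all these expectations are less than $\delta^2/2$. The average $\bar G$ of $r$ of the corresponding variables then satisfies $\delta^2\le E\bar G^2\le\delta^2/2+O(1/r)$, which is false for large $r$. $\Box$

**Lemma 2.** *Let $J$ be countably infinite, $\mathcal V\subseteq[0,2]^J$, and $c>0$. Suppose that for each finite $F\subset J$ some random element $v$ of $\mathcal V$ has $Ev_j\ge c$ for all $j\in F$. Then there is an infinite $J'\subseteq J$ such that for each finite $F\subset J'$ some $v\in\mathcal V$ has $v_j>c/2$ for all $j\in F$.*

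**Proof:** By compactness, the closure of $\mathcal V$ carries a probability measure with $Ev_j\ge c$ for all $j$. Fatou's lemma gives $E\limsup_jv_j\ge c$. So the closure contains a point $v$ for which $J'=\{j:v_j>c/2\}$ is infinite. Approximate this point on $F$ by elements of $\mathcal V$. $\Box$

**Lemma 3.** *If $(n_k)$ satisfies (C), then so does every schedule with $n_k'\ge kn_k$.*

**Proof:** By (3), $D(f;l,k,n_k')\le D(f;l,k,n_k)+2/k$. Apply (C) to the tails of a given sequence $(k_j)$. $\Box$

**Proof of Theorem 1:** By scaling we may assume that $|Y_i|\le1$. Consider the auxiliary statement

(b′) There is a schedule such that $e_k(\mathbf Y):=E\|H_{k,n_k}\mathbf Y-E_km\|\to0$ for every ergodic response.

We show that (a) ⇒ (b′) ⇒ (b) and that (b′) ⇔ (c). Clearly (b) implies (a).

*(a) ⇒ (b′).* Let $\phi_n$ be a consistent procedure, truncated to $[-1,1]$. For fixed $k$, define on $\mathcal J$
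$$u_n(P)=E_P\|E_k\phi_n-H_{k,n}\mathbf Y\|.$$
If $P$ is ergodic, both terms inside the norm converge to $E_km$. By Proposition 1, the $u_n$ are continuous and tend to zero boundedly at every point of $\mathcal J$. Hence they tend to zero weakly in $C(\mathcal J)$. Mazur's theorem gives a probability vector $(\lambda_n)_{k\le n\le N_k}$ with
$$\sum_n\lambda_nu_n(P)\le1/k\quad\text{for every }P\in\mathcal J.$$
Choose a schedule with $n_k\ge kN_k$. For a binary ergodic response, (3) yields
$$e_k(\mathbf Y)\le\sum_n\lambda_nE\|H_{k,n}\mathbf Y-E_km\|+\frac2k\le\frac3k+\sup_{n\ge k}E\|\phi_n-m\|\to0.$$
For a general ergodic response let $Y_i^s=1$ if $Y_i>s$, and $Y_i^s=-1$ otherwise. Then $Y_i=\frac12\int_{-1}^1Y_i^s\,ds$, and so $e_k(\mathbf Y)\le\frac12\int_{-1}^1e_k(\mathbf Y^s)\,ds\to0$.

*(b′) ⇒ (b).* If $n\ge kn_k$, then (2) and (3) give
$$E\|\hat m_{k,n}-m\|\le e_k(\mathbf Y)+e_k(1)+4/k+\|E_km-m\|.$$
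The right side tends to zero and the functions are bounded. So (b) holds for the schedule $(kn_k)$.

*(b′) ⇒ (c).* Suppose that the schedule of (b′) violates (C). Then there are $\delta>0$, a sequence $(k_j)$, and functions $f_r$ with $D(f_r;k_{j-1},k_j,n_{k_j})\ge\delta$ for $j\le r$. Put
$$d_j(P)=E_P\|(H_{k_j,n_{k_j}}-H_{k_{j-1},n_{k_j}})\mathbf Y\|.$$
Let $P_r\in\mathcal J$ be the law under which, given $\mathbf X$, the $Y_i$ are independent signs with means $f_r(X_i)$. Jensen's inequality gives $d_j(P_r)\ge\delta$ for $j\le r$. A limit point $P$ of the $P_r$ therefore has $d_j(P)\ge\delta$ for all $j$.

On the other hand, every ergodic member of $\mathcal J$ satisfies
$$d_j\le2e_{k_j}(\mathbf Y)+\|E_{k_j}m-E_{k_{j-1}}m\|\to0.$$
This contradicts Proposition 1.

*(c) ⇒ (b′).* The idea is that spurious details found at different resolutions are all correlated with the response, and hence with one another. The detail found at a fine resolution is a function of the covariate alone, and this function will violate (C).

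We first enlarge the schedule. Let $\mathcal G_q$ be the finite set of functions $(s-E_ps)/2$, where $p<q$ and $s$ is $\pm1$-valued and constant on the cells of $\pi_q$. Write $\Delta_{l,k}^I(g)=\|(H_k^I-H_l^I)g\|$. By Lemma 3 and the mean ergodic theorem, we can choose recursively a schedule that satisfies (C), has $n_q\ge qn_{q-1}$, and has
$$E\max_{g\in\mathcal G_q}\Big|\frac1{n_q}\sum_{I\subseteq[1,n_q],\ |I|=n_k}\Delta_{l,k}^I(g)-D(g;l,k,n_k)\Big|\le\frac1q\quad\text{for all }l<k<q.\tag{4}$$

Suppose that $\limsup_ke_k(\mathbf Y)>4\delta>0$ for some ergodic response. We have $E_lm\to m$, and $E\|H_{l,n}\mathbf Y-E_lm\|\to0$ for each fixed $l$. So there are $k_0<k_1<\cdots$ such that, with $N_j=n_{k_j}$,
$$E\|(H_{k_j,N_j}-H_{k_{j-1},N_j})\mathbf Y\|\ge2\delta\quad\text{for all }j\ge1.\tag{5}$$
Abbreviate $D_j(f)=D(f;k_{j-1},k_j,N_j)$.

For an interval $I$ of length $N_j$, let $s^I$ be the sign of $(H_{k_j}^I-H_{k_{j-1}}^I)\mathbf Y$, the sign of zero being 1. Put
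$$g_j^I=(s^I-E_{k_{j-1}}s^I)/2\in\mathcal G_{k_j}.$$
By (1), every sequence $y$ satisfies
$$\frac1{N_j}\sum_{i\in I}y_ig_j^I(X_i)=\frac12\int s^I\,(H_{k_j}^I-H_{k_{j-1}}^I)y\,d\mu\le\frac12\|(H_{k_j}^I-H_{k_{j-1}}^I)y\|,\tag{6}$$
with equality when $y=\mathbf Y$. Averaging over the intervals that contain $i$, define
$$G_j(i)=\frac1{N_j}\sum_{I\ni i,\ |I|=N_j}g_j^I(X_i).$$
These processes are bounded by 1 and jointly stationary with $(\mathbf X,\mathbf Y)$. By stationarity, (5) and (6), $E[Y_0G_j(0)]\ge\delta$. Let $J$ be the infinite set given by Lemma 1.

Take $j<l$ in $J$ and let $L=[1,N_l]$. Stationarity gives
$$\frac{\delta^2}2\le E[G_j(0)G_l(0)]=E\,\frac1{N_l}\sum_{i\in L}G_j(i)\,g_l^L(X_i).$$
Insert the definition of $G_j(i)$ and group the terms by $I$. At most $2N_j$ intervals meet $L$ without being contained in it. To the intervals inside $L$, apply (6) with $y_i=g_l^L(X_i)$. In view of (4),
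$$\frac{\delta^2}2\le E\,\frac1{2N_l}\sum_{I\subseteq L,\ |I|=N_j}\Delta_{k_{j-1},k_j}^I(g_l^L)+\frac{2N_j}{N_l}\le\frac12ED_j(g_l^L)+\frac3{k_l}.$$
Here the deterministic functional $D_j$ is evaluated at the random function $g_l^L$.

Since $l$ may be taken large, Lemma 2 applies to $\mathcal V=\{(D_j(f))_{j\in J}:|f|\le1\}$ with $c=\delta^2/2$. We obtain $j_1<j_2<\cdots$ such that, for each $r$, a single $f$ has $D_{j_i}(f)>\delta^2/4$ for all $i\le r$.

For $l'\le l$ we have $\|g-E_lg\|\le2\|g-E_{l'}g\|$, and so $D(f;l',k,n)\ge\frac12D(f;l,k,n)$. Along the sequence $k_0<k_{j_1}<k_{j_2}<\cdots$, the limit in (C) is therefore at least $\delta^2/8$. This contradiction proves (b′). $\Box$

**Proof of Corollary 1:** Let $\gamma_n$ be the supremum in (U). Integrating over level sets gives $E\|H_{k,n}f-E_kf\|\le2|\pi_k|\gamma_n$ for $|f|\le1$. Choose the schedule so that this is at most $1/k$ at $n=n_k$. Then
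$$D(f;k_{j-1},k_j,n_{k_j})\le\|E_{k_j}f-E_{k_{j-1}}f\|_{L_2(\mu)}+2/j.$$
The average of the right side over $j\le r$ is at most $r^{-1/2}+2r^{-1}\sum_{j\le r}1/j$. This proves (C).

Under strong mixing the covariance of $1_B(X_0)$ and $1_B(X_t)$ tends to zero uniformly in $B$, which gives (U).

Suppose next that $(X_0,X_t)$ has a density $p_t$ with respect to $\mu\times\mu$. For $g=1_B-E_k1_B$,
$$|Eg(X_0)g(X_t)|\le\|p_t-(E_k\otimes E_k)p_t\|_{L_1(\mu\times\mu)}.$$
Given $q$, choose $k$ so that the right side is at most $1/q$ for $1\le t<q$. Then $E(\int g\,d\hat\mu_q)^2\le2/q$. By (3),
$$\gamma_n\le\sqrt{2/q}+2q/n+E\|H_{k,n}1-1\|.$$
Let $n\to\infty$ and then $q\to\infty$. $\Box$

**Proof of Corollary 2:** Let $B_i$ form a bottleneck and put $b_i=2\cdot1_{B_i}-1$. Passing to a subsequence, assume that $\int b_i\,d\mu\to\beta\in(-1,1)$. For each $n$, the probability that $b_i$ is constant on $X_1,\dots,X_n$ tends to one. For bounded $g$ and fixed $n$ it follows that
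$$\int b_ig\,d\mu=E\Big[b_i(X_1)\int g\,d\hat\mu_n\Big]+o(1)\quad\text{as }i\to\infty.$$
Taking $n$ large and using the ergodic theorem, we obtain
$$\int b_ig\,d\mu\to\beta\int g\,d\mu.\tag{7}$$

Suppose that some schedule satisfies (C). By Lemma 3 we may assume that $E\|H_{k,n_k}1-1\|\to0$. Then $E\|H_{k,n_k}f-f\|\to0$ for each fixed $f$ with $|f|\le1$, because for $p\le k$ this quantity is at most $2\|f-E_pf\|+E\|H_{k,n_k}1-1\|$.

Let $c=(1-|\beta|)/6$, $f_0=1$ and $k_0=1$. Given $f_{j-1}$ and $k_{j-1}$, use (7) to select a member $b$ of $(b_i)$ with two properties:

* $b$ is constant on the first $n_{k_{j-1}}$ covariates with probability at least $1-2^{-j}c$;
* the function $f_j=f_{j-1}b$ satisfies $\|E_{k_{j-1}}f_j\|\le|\beta|+c$.

Then select $k_j>k_{j-1}$ with $E\|H_{k_j,n_{k_j}}f_j-f_j\|\le c$. Since $|f_j|=1$,
$$D(f_j;k_{j-1},k_j,n_{k_j})\ge\|f_j-E_{k_{j-1}}f_j\|-2c\ge3c.$$
For $r\ge j$, the ratio $f_r/f_j$ is a constant sign on the first $n_{k_j}$ covariates with probability at least $1-c$. Hence $D(f_r;k_{j-1},k_j,n_{k_j})\ge3c-2c=c$ for all $j\le r$, contrary to (C). $\Box$

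## 5. Proof of Theorem 2

Call a finite-valued process $\mathbf Z$, jointly stationary with $\mathbf X$, *$\eta$-slow* if $P(Z_0\ne Z_1)\le\eta$ and its entropy rate is at most $\eta$. We use natural logarithms. The chain rule for information and Pinsker's inequality may be found in [4].

**Lemma 4.** *Let the design be a Markov chain with no bottleneck. There is a non-decreasing function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that*
$$\Big|Eg_{Z_0}(X_0)-E\int g_{Z_0}\,d\mu\Big|\le\omega(\eta)$$
*for every $\eta$-slow $\mathbf Z$ and all Borel functions $g_z$ bounded by 1.*

**Proof:** Write $X_s^t=(X_s,\dots,X_t)$. The Markov property says that $I(X_0^{t-1};X_{t+1}\mid X_t)=0$. Therefore
$$I(Z_t;X_{t+1}\mid X_0^t)=I(Z_t,X_0^{t-1};X_{t+1}\mid X_t)\ge I(Z_0;X_1\mid X_0).$$
The entropy of $Z_0^{N-1}$ is at least
$$I(Z_0^{N-1};X_1^N\mid X_0)\ge\sum_{t=0}^{N-1}I(Z_t;X_{t+1}\mid X_0^t).$$
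Dividing by $N$ and letting $N\to\infty$ gives $I(Z_0;X_1\mid X_0)\le\eta$. The reversed design is also Markov, so $I(Z_1;X_0\mid X_1)\le\eta$.

Let $p(x)$ be the probability vector $(P(Z_0=z\mid X_0=x))_z$. By Pinsker's inequality, $p(X_0)$ is within $\sqrt{2\eta}$, in expected $\ell_1$ distance, of the conditional law of $Z_0$ given $(X_0,X_1)$. The same holds for $p(X_1)$ and the conditional law of $Z_1$. These two conditional laws are within $2\eta$ of each other. Thus
$$E|p(X_0)-p(X_1)|_1\le\eta':=2\eta+2\sqrt{2\eta}.\tag{8}$$

Let $u(x)$ be the unit vector with coordinates $\sqrt{p_z(x)}$, and let $a(x,x')$ be the angle between $u(x)$ and $u(x')$. The inequalities $|u-u'|_2^2\le|p-p'|_1\le2|u-u'|_2$ imply that
$$\tfrac12|p(x)-p(x')|_1\le a(x,x')\le\tfrac\pi2|p(x)-p(x')|_1^{1/2}.\tag{9}$$
As there is no bottleneck, for each $\epsilon>0$ there is $C_\epsilon<\infty$ such that
$$\mu(B)(1-\mu(B))\le\epsilon+C_\epsilon P(X_0\in B,\ X_1\notin B)\quad\text{for all Borel }B.$$
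Apply this to $B=\{x:\langle u(x),\zeta\rangle>0\}$ and average over a standard Gaussian vector $\zeta$. For fixed $x$ and $x'$, the probability that $x\in B$ and $x'\notin B$ is $a(x,x')/2\pi$. So, if $X'$ is an independent copy of $X_0$,
$$Ea(X_0,X')\le2\pi\epsilon+C_\epsilon Ea(X_0,X_1).$$
By (8) and (9), $E|p(X_0)-p(X')|_1\le4\pi\epsilon+\pi C_\epsilon\sqrt{\eta'}$.

The difference in the statement equals $E\sum_z(p_z(X_0)-p_z(X'))g_z(X_0)$. We may therefore take $\omega(\eta)=\inf_\epsilon(4\pi\epsilon+\pi C_\epsilon\sqrt{\eta'})$. $\Box$

**Proof of Theorem 2:** Corollary 2 shows that (i) implies (ii), and (iv) clearly implies (i).

*(ii) ⇒ (iii).* Assume that $|Y_i|\le1$ and that each $\mathcal F_n$ is closed under change of sign. Put $\psi_i(f)=Y_if(X_i)-\int mf\,d\mu$. The random variable
$$\limsup_n\ \max_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n\psi_i(f)$$
is shift invariant, and so almost surely constant. Suppose that it exceeds $2\delta>0$. We first convert this failure into slow processes whose values are functions.

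Adjoin an independent i.i.d. sequence $U_t$, uniform on $[0,1]$. The enlarged process is still ergodic. Fix $0<\theta<1/6$, and choose $N\ge1/\theta$ with $\log|\mathcal F_n|\le\theta n$ for all $n\ge N$. Call a time $t$ *good* if
$$\sum_{i=t}^{t+n-1}\psi_i(f)>2\delta n\quad\text{for some }n\in[N,M]\text{ and }f\in\mathcal F_n,$$
where $M$ is so large that this has probability at least $1-\theta$. Call $t$ a *marker* if $U_t<\theta/M$.

Starting at each marker, divide the times before the next marker into blocks, from left to right, as follows.

* If the current time $t$ is good and none of $t+1,\dots,t+M$ is a marker, take the first pair $(n,f)$ that makes $t$ good. Form the block $[t,t+n)$ and set $Z_i=f$ on it.
* Otherwise form the singleton block $\{t\}$ and let $Z_t$ be the zero function.

The process $\mathbf Z$ is finite-valued and is a stationary function of $(\mathbf X,\mathbf Y,\mathbf U)$. A given time is a singleton with probability at most $2\theta$, and it starts a block with probability at most $3\theta$. Given the block boundaries, $\mathbf Z$ has at most $e^{\theta n}$ possible values on a block of length $n$, and no block is longer than $M$. Its entropy rate is therefore at most $h_2(3\theta)+\theta$, where $h_2$ is the binary entropy. Summing over blocks and using the ergodic theorem gives
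$$E\psi_0(Z_0)\ge2\delta(1-2\theta)\ge\delta.$$

Letting $\theta\to0$, we obtain on one ergodic system a sequence of $\eta_j$-slow processes $\mathbf Z^j$, with $\eta_j\downarrow0$ and $E\psi_0(Z_0^j)\ge\delta$. Define the deterministic function $\bar f_j(x)=EZ_0^j(x)$, and put
$$G_j=Z_0^j(X_0)-\bar f_j(X_0).$$
Then $|G_j|\le2$. Moreover $E[Y_0\bar f_j(X_0)]=E\int mZ_0^j\,d\mu$, so that
$$E(Y_0G_j)=E\psi_0(Z_0^j)\ge\delta.\tag{10}$$

For $l>j$ the pair $(\mathbf Z^j,\mathbf Z^l)$ is $2\eta_j$-slow. By Lemma 4,
$$E(G_jG_l)\le R_{j,l}+4\omega(2\eta_j),\qquad R_{j,l}=E\int(Z_0^j-\bar f_j)(Z_0^l-\bar f_l)\,d\mu.$$
In $R_{j,l}$, replace time 0 by time $t$ and average over $1\le t\le n$. The process $\mathbf Z^l$ is constant on $[1,n]$ outside an event of probability at most $n\eta_l$. Hence
$$R_{j,l}\le2E\Big\|\frac1n\sum_{t=1}^nZ_t^j-\bar f_j\Big\|+4n\eta_l.$$
Let $l\to\infty$ and then $n\to\infty$. Since $\mathbf Z^j$ is ergodic and finite-valued,
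$$\limsup_{l\to\infty}E(G_jG_l)\le4\omega(2\eta_j).$$
The right side tends to zero as $j\to\infty$. Together with (10), this contradicts Lemma 1.

*(iii) ⇒ (iv).* Assume that $|Y_i|\le1$ and put $\nu(A)=\int_Am\,d\mu$. Fix a bounded cube $Q$. The collection $\mathcal A_n$ of grid cells meeting $Q$ has $O(h_n^{-d})=o(n)$ members. Let $\mathcal F_n$ consist of the functions that equal $\pm1$ on each of these cells and vanish elsewhere. Applying (iii) to $\mathbf Y$ and to the constant response 1 gives
$$\sum_{A\in\mathcal A_n}\big(|\hat\nu_n(A)-\nu(A)|+|\hat\mu_n(A)-\mu(A)|\big)\to0\quad\text{with probability one.}$$
As in (2), this sum bounds $\int_Q|\tilde m_n-\bar m_n|\,d\mu$, where $\bar m_n$ is the conditional expectation of $m$ given the grid.

Furthermore $\|\bar m_n-m\|\to0$. This is clear when $m$ is uniformly continuous, and it follows in general by approximation in $L_1(\mu)$. Hence $\limsup_n\|\tilde m_n-m\|\le2\mu(Q^c)$ with probability one. Let $Q$ increase to $\mathbb R^d$. As the functions are bounded, convergence in $L_2(\mu)$ follows. $\Box$

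## 6. Proof of Theorem 3

Let $T$ be a forest with nodes $1,2,\dots$, numbered so that ancestors precede descendants. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$. To each node $u$ attach two processes, all of them mutually independent:

* a stationary symmetric Markov chain $S_t^u\in\{-1,1\}$ that changes sign with probability $2^{-u}$ at each step;
* an i.i.d. sequence $\xi_t^u\in\{-1,1\}$ with mean $1/2$.

Define
$$V_t^u=\xi_t^u\prod_{v\preceq u}S_t^v,\qquad X_t=\sum_{u\ge1}2^{-u}\,\frac{1+V_t^u}2.$$
The process $\mathbf X$ is a factor of a product of mixing processes, and so it is ergodic.

For a finite set $a$ of nodes let $V_t^a=\prod_{u\in a}V_t^u$, which we regard as a Walsh function of $X_t$. Then
$$V_t^a=\prod_{u\in a}\xi_t^u\prod_{v\in\partial a}S_t^v,$$
where $\partial a$ is the set of $v$ such that $v\preceq u$ for an odd number of $u\in a$. The map $\partial$ respects symmetric differences, and $\max\partial a=\max a$ for non-empty $a$. Hence it is injective and permutes the subsets of each $[k]=\{1,\dots,k\}$.

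It follows that $E(V_s^aV_t^b)=0$ for $a\ne b$ and all $s,t$. In particular $\mu$ is uniform. Moreover
$$E(V_0^aV_t^a)=4^{-|a|}\prod_{v\in\partial a}(1-2^{1-v})^t\quad\text{for }t\ge1.\tag{11}$$
Expanding $1_B$ in Walsh functions gives $P(X_0\in B,X_1\notin B)\ge\frac34\mu(B)(1-\mu(B))$, so there is no bottleneck. If $T$ has infinitely many roots, then (11), applied to roots with large numbers, shows that (U) fails.

Below, $\pi_k$ is the partition of $[0,1]$ determined by the first $k$ binary digits.

**Lemma 5.** *If $T$ has no infinite chain, then $\mathbf X$ is adequate.*

**Proof:** Take $n_k=8^k$ and put $w_k(a)=E(n_k^{-1}\sum_{t=1}^{n_k}V_t^a)^2$. By (11), $w_k(a)\le4^{-k}+4^{-|a|}$ for every $a$, and $w_k(a)\le2^k/n_k=4^{-k}$ if $\partial a$ meets $[k]$.

Let $f=\sum_a\hat f(a)V^a$ satisfy $|f|\le1$. By (1) and orthogonality,
$$D(f;l,k,n_k)^2\le\sum_a\hat f(a)^2\sum_{b\subseteq[k],\ b\not\subseteq[l]}w_k(a\triangle b).$$
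For each $a$, exactly one $b\subseteq[k]$ makes $\partial(a\triangle b)$ disjoint from $[k]$, namely the one with $\partial b=\partial a\cap[k]$. This $b$ fails to lie in $[l]$ precisely when $\partial a$ meets $(l,k]$. Also $|a\triangle b|\ge|a\setminus[k]|$. So for every sequence $(k_j)$,
$$D(f;k_{j-1},k_j,n_{k_j})^2\le2^{-k_j}+\sum_a\hat f(a)^2\,\theta_j(a),$$
where
$$\theta_j(a)=4^{-|a\setminus[k_j]|}\,1\{\partial a\text{ meets }(k_{j-1},k_j]\}.$$

Suppose that (C) fails along $(k_j)$. Regard $\hat f(a)^2$ as the distribution of a random set, giving any missing mass to $\emptyset$. After discarding finitely many $j$, we may apply Lemma 2 to the vectors $(\theta_j(a))_j$. This yields an infinite set $J$ and an integer $M$ with the following property. For each finite $F\subset J$ there is a set $a$ such that, for every $j\in F$,
$$|a\setminus[k_j]|\le M\qquad\text{and}\qquad\partial a\text{ contains a node }v_j\in(k_{j-1},k_j].$$

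Let $F$ contain $j_0=\min J$. Each $v_j$ with $j>j_0$ is equal to, or is an ancestor of, one of the at most $M$ elements of $a\setminus[k_{j_0}]$. So no $M+1$ of these nodes are pairwise incomparable. Each $v_j$ has finitely many possible values, and König's lemma gives an infinite set of nodes with the same property. By Ramsey's theorem this set contains an infinite chain, contrary to assumption. Thus (C) holds. $\Box$

**Lemma 6.** *Suppose that there is a non-empty set $T_0$ of nodes, each of which has infinitely many children in $T_0$. Then $\mathbf X$ is not adequate.*

**Proof:** Given any schedule, let $k_0=0$ and $k_1\in T_0$. Choose $k_{j+1}\in T_0$ to be a child of $k_j$ with $2^{-k_{j+1}}n_{k_j}\le2^{-j-1}$. Let $f_r=V^{k_{r+1}}$.

Fix $j\le r$ and put $n=n_{k_j}$. The function $V^{k_j}$ is bounded by 1 and satisfies $E_{k_{j-1}}V^{k_j}=0$. Integrating against it gives
$$D(f_r;k_{j-1},k_j,n)\ge E\Big|\frac1n\sum_{t=1}^n\xi_t^{k_j}\xi_t^{k_{r+1}}\prod_{i=j+1}^{r+1}S_t^{k_i}\Big|.$$
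The product of the chains is constant on $[1,n]$ with probability at least $1/2$. It is independent of the variables $\xi_t^{k_j}\xi_t^{k_{r+1}}$, which have mean $1/4$. The right side is therefore at least $1/8$, and (C) fails. $\Box$

**Proof of Theorem 3:** Let $\tau$ be a non-empty tree of finite sequences of positive integers. Let $T(\tau)$ consist of the pairs $(\sigma,w)$ with $\sigma\in\tau$ and $w\in\mathbb N^{|\sigma|+1}$, ordered by extension in both coordinates. This is a forest with infinitely many roots. Fix an enumeration of all possible pairs in which ancestors come first, and number $T(\tau)$ in the induced order.

The law of the first $k$ digit processes is determined by the answers to finitely many questions about membership in $\tau$. Hence the law of the design is a Borel function of $\tau$.

If $\tau$ has no infinite branch, then $T(\tau)$ has no infinite chain, and the design is adequate by Lemma 5. If $\tau$ has an infinite branch, then the pairs $(\sigma,w)$ with $\sigma$ on that branch satisfy the hypothesis of Lemma 6, and the design is not adequate. The trees with no infinite branch form a non-Borel set [9, Section 27.A], and the theorem follows. $\Box$
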